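\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{spectralcondition}{Spectral condition \textup{(S)}}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
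\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dbar}{{d\mkern-7mu\mathchar'26\mkern-2mu}}

\begin{document}

\title[Boltzmann equation and completely positive entropy]{The Linear Boltzmann Equation for Media with Completely Positive Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the linear Boltzmann equation from the Schr\"odinger equation with a
weak stationary random potential, without a mixing rate or any bound on higher
correlations. The assumption on dependence is that the translation action has
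completely positive entropy. Suppose that the potential is square integrable
and bounded below, and that its spectral density is bounded. In dimension
$d\geq3$, the Wigner function of a wave with randomized wave vector then
converges in probability, at every kinetic time, to the solution of the
Boltzmann equation whose collision kernel is the spectral density. In dimension
two the same holds for hyperuniform media of finite Coulomb energy. For weak
scatterers placed on a point process, the structure factor therefore determines
transport to all orders of multiple scattering. The proof replaces the
perturbation series by a dispersion relation, valid for every ergodic medium of
finite Coulomb energy, and a free central limit theorem for single scattering.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $\eta$ be a stationary point process on $\bR^d$ with local second moments.
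Much of the interest in its structure factor, and in hyperuniformity, comes from
the expectation that the structure factor governs the passage of waves through
$\eta$; see \cite{LPC16,CFL26,YVT26}. The periodogram is the intensity of a wave
that has been scattered exactly once. Bj\"orklund \cite{Bjo26a,Bjo26b} showed
that completely positive entropy (CPE), with no mixing rate, identifies its
limit law at a randomly drawn frequency. A thick sample scatters a wave many
times, and correlations of all orders then enter. We ask whether entropy still
reduces the problem to the structure factor.

Let $T$ be a probability-preserving action of $\bR^d$ on a standard probability
space $\Omega$. We identify a random variable $f$ with the stationary field
$f(x):=f\circ T_x$. Let $V\in L^2(\Omega)$ be real, centered and bounded below,
and put
\[
    H:=-\Delta+\lambda V(x),\qquad 0<\lambda\leq1.
\]
This operator is almost surely essentially self-adjoint on $C_c^\infty$. Write
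$\dbar p:=(2\pi)^{-d}dp$ and $\hat p:=p/|p|$. The spectral density $S$ of $V$,
which exists under CPE, is defined by
\[
    \E[V(x)V(0)]=\int e^{iq\cdot x}S(q)\,\dbar q.
\]
The linear Boltzmann equation for a function $f_\tau(X,p)$ is
\begin{equation}
\label{eq:boltzmann}
    \partial_\tau f+2p\cdot\nabla_Xf
    =2\pi\int\delta(|p|^2-|p'|^2)\,S(p-p')\,\bigl(f(X,p')-f(X,p)\bigr)\,\dbar p'.
\end{equation}
Its right side is $2|p|\cL f$, where
\[
    (\cK a)(p):=\frac{\pi}{2|p|^2}\int\delta(|p|-|p'|)S(p-p')a(p')\,\dbar p',
    \qquad \sigma:=\cK1,\qquad \cL:=\cK-\sigma.
\]

\medskip\noindent\textbf{Informal result.}\
In a CPE medium satisfying the following second-order condition, a wave with
random wave vector obeys \eqref{eq:boltzmann} on times and distances of order
$\lambda^{-2}$.

\begin{spectralcondition}
The Coulomb energy $\int|q|^{-2}S(q)\,\dbar q$ is finite, and $\sigma$ is
essentially bounded on compact subsets of $\bR^d\setminus\{0\}$.
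\end{spectralcondition}

For $d\geq3$, condition (S) holds whenever $S$ is locally bounded. It also
holds for every radial $S$ of finite Coulomb energy. For $d=2$, it holds when
$S$ is locally bounded and has finite Coulomb energy.

\subsection{Randomized initial states and main result}

For $f\in L^2(\bR^{2d})$, let $\Op_\lambda(f)$ be the Weyl quantization of
$f(\lambda^2x,p)$. Up to a constant factor, $\Op_\lambda$ is an isometry onto
the Hilbert--Schmidt operators. Given $f_0$, define the rescaled Wigner function
$f^\lambda_\tau$ by
\[
    \Op_\lambda(f_\tau^\lambda)
    =e^{-i\tau H/\lambda^2}\Op_\lambda(f_0)\,e^{i\tau H/\lambda^2}.
\]
If $f_0$ is a probability density, this describes asymptotically a wave packet
whose macroscopic position and wave vector are drawn from $f_0$, independently
of the medium. Under (S), equation \eqref{eq:boltzmann} generates a contraction
semigroup on $L^2(\bR^{2d})$, because collisions preserve $|p|$. Let $f_\tau$ be
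its solution with initial value $f_0$.

\begin{maintheorem}[Kinetic limit]
\label{thm:main}
Let $d\geq2$. Assume that $T$ is essentially free and has completely positive
entropy, that $V\in L^2(\Omega)$ is real, centered and bounded below, and that
condition \textup{(S)} holds. Then, for all $f_0,g\in L^2(\bR^{2d})$ and every
$\tau\geq0$,
\[
    \int g\,f_\tau^\lambda\,dX\,dp\longrightarrow\int g\,f_\tau\,dX\,dp
    \qquad(\lambda\downarrow0)
\]
in probability.
\end{maintheorem}

\medskip\noindent\textbf{Scope.}\
The left side is not averaged over the medium, so the theorem concerns a single
realization. It does average over the wave vector. We make no claim at a
prescribed wave vector, where even $\sigma$ need not be defined. The theorem
gives no rate of convergence and does not reach times beyond $\lambda^{-2}$.
Planar media of infinite Coulomb energy, such as Poisson scatterers, are not
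covered.

\subsection{Point processes satisfying the assumptions}

The action is CPE if all its nontrivial factors have positive entropy. We use
this only through the following consequence of the work of Kami\'nski
\cite{Kam81} and Dooley and Golodets \cite{DG12}; see
\cite[Proposition~2.6 and Section~3]{Bjo26a}. It applies equally to every
dilate of the action.

\begin{theorem}[CPE supplies martingale differences]
\label{thm:cpe}
Let $T$ be essentially free and CPE. Then $T$ is ergodic, and every centered
square-integrable field has a spectral density. There are $\sigma$-algebras
$\cF_x=T_x^{-1}\cF_0$, $x\in\bZ^d$, increasing in lexicographic order and with
trivial intersection, such that the $\bZ^d$-translates of
$L^2(\cF_0)\ominus L^2(\cF_{-e_d})$ span a dense subspace of the centered
functions in $L^2(\Omega)$.
\end{theorem}

We call the elements of $L^2(\cF_0)\ominus L^2(\cF_{-e_d})$ martingale
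differences. The bounded ones are dense among them.

For a point process $\eta$ with intensity $\rho_\eta$ and structure factor
$S_\eta$, let $A_r$ be the average of $S_\eta$ over the ball of radius $r$ about
the origin, as in \cite{Bjo26b}. Let $\varphi\geq0$ be bounded and compactly
supported, and put $V:=\varphi*\eta-\rho_\eta\int\varphi$. Then
\[
    S(q)=\rho_\eta S_\eta(q/2\pi)\Bigl|\int\varphi(x)e^{-iq\cdot x}dx\Bigr|^2 ,
\]
and Theorem~\ref{thm:main} has the following special case.

\begin{corollary}[Scatterers on a point process]
Let $\eta$ be an essentially free CPE point process on $\bR^d$, $d\geq2$, with
local second moments and locally bounded structure factor. If $d=2$, assume also
that $\int_0^1A_r\,dr/r<\infty$. Then the kinetic limit
\eqref{eq:boltzmann} holds for $V$.
\end{corollary}

In the model $A_r=s+cr^\alpha+O(r^\beta)$ of \cite{Bjo26b}, the planar
assumption is exactly the hypothesis $s=0$ of hyperuniformity.

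\begin{example}[Determinantal processes]
A determinantal process with translation-invariant kernel is Bernoulli
\cite{Osa21} and has $0\leq S_\eta\leq1$. The corollary covers all such
processes for $d\geq3$, however slowly the kernel decays. For $d=2$ it covers
the projection onto the frequencies in a disc, for which $A_r=O(r)$.
\end{example}

\subsection{Relation to existing work}

Equation \eqref{eq:boltzmann} was derived for Gaussian potentials by Spohn
\cite{Spo77} at short kinetic times and by Erd\H{o}s and Yau \cite{EY00} at all
kinetic times. Later work treats lattice models with independent disorder
\cite{Che06,LS07}, acoustic waves \cite{But15}, and longer times
\cite{ESY08,Her24,BDH25}. Theorem~\ref{thm:main} compares with these results as
follows.
\begin{enumerate}
\item \emph{Dependence.} The derivations known to us assume Gaussianity,
independence, or quantitative control of higher correlations. Here the
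quantitative assumptions on correlations concern only $S$.
\item \emph{Initial states.} The earlier theorems allow individual wave
functions, and several give rates. We randomize the wave vector, following the
idea of \cite{Bjo26b}.
\item \emph{Method.} CPE provides approximations of $V$ only in $L^2(\Omega)$.
Higher terms of a scattering series need not be continuous in an $L^2$ norm of
the potential, even on the line \cite{MTT03}. We compute moments only for the
single-scattering operator, and recover the full evolution from causality and
unitarity.
\end{enumerate}
Several ingredients have precedents. Forward dispersion relations for potential
scattering go back to Khuri \cite{Khu57}. Related sum rules, and potentials of
divergence form, are used in spectral theory in \cite{DK99,Den04,LNS05}. Black,
Drogin and Hern\'andez \cite{BDH25} brought noncommutative Khintchine
inequalities to the weak-disorder problem. We also use Lindeberg replacement as
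in \cite{Cha06}, dyadic summation as in rough integration \cite{Gub04}, and an
operator-valued version of Biane's free unitary Brownian motion \cite{Bia97}.

\section{A dispersion relation}
\label{sec:dispersion}

This section introduces a first-order system and proves the estimates that
follow from its finite propagation speed. Their proofs do not use entropy.

\subsection{Covariant operators}

A random operator is covariant if applying $T_x$ to the sample conjugates it by
the translation by $x$. The essentially bounded covariant operators form a von
Neumann algebra $\cM$, with semifinite trace
\[
    \cT(X):=\E\tr\bigl(\ind_{[0,1]^d}X\ind_{[0,1]^d}\bigr).
\]
We use the same notation for operators on vector-valued functions. The norms
$\|X\|_r:=\cT(|X|^r)^{1/r}$ satisfy H\"older's inequality, and $\|X\|$ is the
operator norm. Put $D:=-i\nabla$. A function $a(p)$ also denotes the multiplier
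$a(D)$. For a field $f$ we have $\|fa\|_2^2=\E|f|^2\int|a|^2\,\dbar p$.

Let $\sq$ generate the translations of $L^2(\Omega)$, so that
$f\circ T_x=e^{ix\cdot\sq}f$. If $X$ is built from fields and functions of $D$,
let $X_p$ be the operator on $L^2(\Omega)$ obtained by substituting $p+\sq$ for
$D$. This is the stationary Floquet decomposition \cite{DS21}, and
\begin{equation}
\label{eq:fiber}
    \cT(aX)=\int a(p)\langle1,X_p1\rangle\,\dbar p.
\end{equation}
Inner products are antilinear in the first argument. If $m$ is smooth and
supported in a fixed compact set, then $m(\sq)$ is an integral of translations.
Its norm on $L^1(\Omega)$ and on $L^\infty(\Omega)$ is at most
$C\|m\|_{C^{d+1}}$.

Fix a shell $\Sigma:=\{k_-\leq|p|\leq k_+\}$ with $k_->0$, and put
$P:=\ind_\Sigma(D)$. After a dilation we may assume $k_+<1$.

\subsection{The first-order system}

By (S), the vector field $Q:=\nabla\Delta^{-1}V$ is centered and square
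integrable, and $\operatorname{div}Q=V$. Let $Q^\lambda$ be bounded real
stationary vector fields with $Q^\lambda\to Q$ in $L^2(\Omega)$. The bounds may
depend on $\lambda$. On $L^2(\bR^d;\bC^{1+d})$ define
\[
    \bD:=\sA(D)+\lambda\bQ^\lambda,\qquad
    \sA(p):=\begin{pmatrix}0&p^{\mathsf T}\\ p&0\end{pmatrix},\qquad
    \bQ:=\begin{pmatrix}0&-iQ^{\mathsf T}\\ iQ&0\end{pmatrix},
\]
where $\bQ^\lambda$ is formed from $Q^\lambda$ in the same way. For smooth
$Q^\lambda$, the scalar block of $\bD^2$ is
\begin{equation}
\label{eq:square}
    H':=-\Delta+\lambda\operatorname{div}Q^\lambda+\lambda^2|Q^\lambda|^2.
\end{equation}
The multiplier $\cJ$ with symbol $2^{-1/2}(1,\hat p)$ is an isometry from scalar
to vector functions, and $\sA(D)\cJ=\cJ|D|$. Put
$U(t):=e^{-it\bD/\lambda^2}$. We write $U_0(t)$ both for
$e^{-it\sA(D)/\lambda^2}$ and for $e^{-it|D|/\lambda^2}$. For $I=[s,t]$, let
\[
    u_I:=U_0(-t)U(t-s)U_0(s),\qquad v_I:=P\cJ^*u_I\cJ P.
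\]
We write $I_1\leq I_2$ if $\max I_1\leq\min I_2$. If these intervals are also
adjacent, then $u_{I_1\cup I_2}=u_{I_2}u_{I_1}$.

Fix $\zeta\in\bR^d$ and $a,b\in C_c^\infty(\operatorname{int}\Sigma)$. Let
$\chi=\chi^\lambda$ be uniformly bounded stationary fields with
$\|\nabla\chi\|_\infty\to0$ and $\E\chi\to\chi_0$. Put
\[
    \alpha(X):=e^{-i\lambda^2\zeta\cdot x}Xe^{i\lambda^2\zeta\cdot x},\qquad
    \cC(X):=\cT\bigl(\chi\,b\,\alpha(X)\,a\,X^*\bigr),\qquad
    \cL_\zeta:=\cL-i\zeta\cdot\hat p.
\]
The automorphism $\alpha$ preserves $\cT$, fixes fields, and sends $D$ to
$D+\lambda^2\zeta$. Since $\|[\chi,b]\|\to0$, contractions $X,X'$ satisfy
\begin{equation}
\label{eq:C-continuity}
    |\cC(X)-\cC(X')|\leq C\|P(X-X')P\|_2+o(1).
\end{equation}

\begin{theorem}[Kinetic limit for the first-order system]
\label{thm:first-order}
Under the assumptions of Theorem~\ref{thm:main}, for every $\tau\geq0$,
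\[
    \cC\bigl(\cJ^*U(\tau)\cJ\bigr)\longrightarrow
    \chi_0\int b\;e^{\tau\cL_\zeta}a\;\dbar p.
\]
\end{theorem}

We prove this in Section~\ref{sec:multiple} and deduce Theorem~\ref{thm:main} in
Section~\ref{sec:schrodinger}.

\subsection{The coherent wave}

Fix a unit vector $\omega$ and put $\be:=2^{-1/2}(1,\omega)$. For $z=k+iy$ with
$y\geq0$, consider on $L^2(\Omega;\bC^{1+d})$
\[
    L_0(z):=z(\sA(\omega)-1)+\sA(\sq),\qquad
    L(z):=L_0(z)+\lambda\bQ^\lambda,\qquad
    \Psi_r(z):=e^{-irL(z)}\be\quad(r\geq0).
\]
The matrix $\sA(\omega)$ fixes $\be$ and is nonpositive on $\be^\perp$. Let
$\Psi^\perp$ denote the pointwise projection onto $\be^\perp$. Then
$e^{-irL(z)}$ is a contraction, analytic in $z$, and
\begin{equation}
\label{eq:dissipation}
    2y\int_0^r\|\Psi_{r'}^\perp\|^2\,dr'\leq1-\|\Psi_r\|^2.
\end{equation}
Since $L\be=\lambda\bQ^\lambda\be$, we have $\|L\Psi_r\|\leq C\lambda$. The
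Cauchy--Schwarz inequality, applied to $\lambda\bQ^\lambda\Psi_r$, then gives
\begin{equation}
\label{eq:L0}
    \|L_0(z)\Psi_r(z)\|_{L^1(\Omega)}\leq C\lambda.
\end{equation}
The symbol of $L_0(z)$ has determinant $\pm z^{d-1}(|q|^2+2z\,q\cdot\omega)$, and
\begin{equation}
\label{eq:determinant}
    \bigl||q|^2+2z\,q\cdot\omega\bigr|\geq|q|^2y/|z|.
\end{equation}

\begin{proposition}[Extinction of the coherent wave]
\label{prop:coherent}
For every interval $I$,
\begin{equation}
\label{eq:apriori}
    \|(u_I-1)\cJ P\|_2^2=\|P\cJ^*(u_I-1)\|_2^2=2\re\cT(P-v_I)\leq C|I|.
\end{equation}
There is a real measurable function $\kappa$ such that, with
$w:=\sigma/2+i\kappa$,
\begin{equation}
\label{eq:coherent}
    \cT(av_I)\longrightarrow\int_\Sigma a\,e^{-|I|w}\,\dbar p
\end{equation}
for fixed $I$ and $a\in L^\infty(\Sigma)$. Moreover,
\begin{equation}
\label{eq:sharp}
    2\re\int_\Sigma(1-e^{-hw})\,\dbar p=h\int_\Sigma\sigma\,\dbar p+o(h)
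    \qquad(h\downarrow0).
\end{equation}
\end{proposition}

\begin{proof}
Put $g_r(z):=\langle\be,\Psi_r(z)\rangle$. By \eqref{eq:fiber},
$\cT(av_I)=\int_\Sigma a(k\omega)g_r(k)\,\dbar p$, where $p=k\omega$ and
$r=|I|/\lambda^2$. Also
\begin{equation}
\label{eq:gprime}
    \partial_rg_r=-i\lambda\langle\bQ^\lambda\be,\Psi_r\rangle.
\end{equation}
The matrix $\bQ^\lambda$ is antisymmetric and $\be$ is real, so
$\bQ^\lambda\be\perp\be$ pointwise. The right side of \eqref{eq:dissipation} is
at most $2|1-g_r|$. Therefore $|1-g_r|\leq C\lambda(r|1-g_r|/y)^{1/2}$, that is,
\[
    |1-g_r(z)|\leq C\lambda^2r/y.
\]
The function $\re(1-g_r)$ is bounded, nonnegative and harmonic. Poisson's
formula at $z=i$, integrated over $\omega$, proves the inequality in
\eqref{eq:apriori}. The equalities follow from unitarity.

Now fix $z$ with $y>0$. Call a field tame if it is bounded and its
$\sq$-spectrum is a compact subset of $\bR^d\setminus\{0\}$. By ergodicity, tame
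fields are dense among centered fields. By \eqref{eq:determinant}, every tame
vector is $L_0^*f$ for a tame vector $f$. Every constant vector orthogonal to
$\be$ is $L_0^*f$ for a constant $f$. Hence \eqref{eq:L0} implies, for each
fixed $F\in L^2(\Omega;\bC^{1+d})$,
\begin{equation}
\label{eq:homogenize}
    \langle F,\Psi_r\rangle=\langle F,\be\rangle g_r+o(1)
    \qquad(\lambda\downarrow0),
\end{equation}
uniformly in $r$.

Take a real tame field $Q'$ close to $Q$, and solve $L_0^*f=\bQ'\be$. Then
\[
    -i\lambda\langle\bQ'\be,\Psi_r\rangle
    =\lambda\,\partial_r\langle f,\Psi_r\rangle
     +i\lambda^2\langle\bQ^\lambda f,\Psi_r\rangle.
\]
Insert this into \eqref{eq:gprime}. Estimate the contribution of $Q^\lambda-Q'$
by \eqref{eq:dissipation}, and use \eqref{eq:homogenize}. For bounded $t$, the
function $G(t):=g_{t/\lambda^2}$ satisfies
\[
    G(t)=1-w'\int_0^tG(s)\,ds+O\bigl(\|Q-Q'\|_{L^2(\Omega)}\bigr)+o(1),
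    \qquad w':=-i\langle f,\bQ\be\rangle.
\]
Dissipativity shows that the compression of the symbol of $L_0^{-1}$ to
$\be^\perp$ has norm at most $1/y$. Thus $w'$ has a limit $w_\omega(z)$ as
$Q'\to Q$, and Gronwall's inequality gives $G(t)\to e^{-tw_\omega(z)}$.

At frequency $q$, the vector $\bQ\be$ is the component of $V$ multiplied by
$2^{-1/2}|q|^{-2}n$, where $n:=(-q\cdot\omega,q)$. Solving the linear system
gives
$n^{\mathsf T}L_0^{-1}n=-2|q|^2(q\cdot\omega)/(|q|^2+2z\,q\cdot\omega)$.
Consequently,
\[
    w_\omega(z)=\frac i2\int\frac{1}{z-k_\omega(q)}\,\frac{S(q)}{|q|^2}\,\dbar q,
    \qquad k_\omega(q):=-\frac{|q|^2}{2q\cdot\omega}.
\]
For $k>0$ we have
$\delta(|k\omega+q|-k)=2k^2|q|^{-2}\delta(k-k_\omega(q))$. Hence
$\re w_\omega$ is the Poisson integral of an absolutely continuous measure,
whose density at almost every $k\omega$ is $\sigma(k\omega)/2$. Let
$w(k\omega)$ be the boundary value of $w_\omega$.

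Uniformly bounded analytic functions that converge in the half-plane converge
weak-$*$ on its boundary. This proves \eqref{eq:coherent}. Finally, the positive
harmonic functions $h^{-1}\re(1-e^{-hw_\omega})$ converge to $\re w_\omega$, so
their boundary measures converge vaguely. Their values at $i$ are bounded
uniformly in $h$ and $\omega$, and dominated convergence in $\omega$ gives
\eqref{eq:sharp}.
\end{proof}

\subsection{Causality}

For $\Xi=P\Xi P$, define the single-scattering operator
\[
    W_I^\Xi:=\lambda^{-1}\int_IU_0(-s)\,\Xi\,U_0(s)\,ds.
\]
Call $\phi,\psi\in C_c^\infty(\operatorname{int}\Sigma)$ \emph{separated} if no
ray from the origin meets both supports. The next lemma says that a wave which
has made a detour cannot catch up with the coherent wave.

\begin{lemma}[Causality]
\label{lem:causality}
Let $\Xi_j=\phi_jf_j\psi_j$, $1\leq j\leq n$, with bounded stationary fields
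$f_j$ and $\phi_j,\psi_j\in C_c^\infty(\operatorname{int}\Sigma)$. Suppose that
$\phi_n$ is separated from every $\psi_j$. If $I\leq I_1\leq\dots\leq I_n$, then
\[
    \bigl|\cT\bigl(W_{I_n}^{\Xi_n}\cdots W_{I_1}^{\Xi_1}v_I\bigr)\bigr|
    \leq C\lambda^{n+1},
\]
with $C$ independent of the intervals. If $I_n\leq\dots\leq I_1\leq I$, the same
bound holds with $v_I^*$ in place of $v_I$.
\end{lemma}

\begin{proof}
By \eqref{eq:fiber}, the trace is a constant multiple of
$\iint F_\omega(k)\,dk\,d\omega$, where
\[
    F_\omega(k):=\lambda^nk^{d-1}\phi_n(k\omega)\int
    \E\bigl[f_nm_n(k,\sq,r_n)\cdots f_1m_1(k,\sq,r_1)
    \Psi_{|I|/\lambda^2}(k)\bigr]\,dr_1\cdots dr_n .
\]
Here $k>0$. The variables $r_j\geq0$ are the successive time gaps divided by
$\lambda^2$, and their range does not depend on $k$. The symbols are
\[
    m_j(k,q,r):=b_j(k\omega+q)\,e^{-ir(|k\omega+q|-k)},
\]
with $b_1=\psi_1\cJ^*$ and $b_j=\psi_j\phi_{j-1}$ for $j\geq2$.

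Only directions $\omega$ meeting the support of $\phi_n$ contribute. For these,
separation gives $|q|\geq c$ and $\partial_k|k\omega+q|\leq1-2c$ on the support
of $b_j(k\omega+q)$, for some $c>0$. The analytic continuation of
$|k\omega+q|-k$ to $z=k+iy$ therefore has imaginary part at most $-cy$ for
$0\leq y\leq y_0$.

Extend $F_\omega$ to the upper half-plane as follows. Continue $\Psi$ and the
exponentials analytically. Replace $k^{d-1}\phi_n(k\omega)$ and each
$b_j(k\omega+q)$ by its Taylor polynomial of degree $N$ in the increment $iy$.
Multiply by a smooth cutoff in $y$, equal to one near zero and vanishing for
$y\geq y_0$.

The extended symbols have $C^{d+1}$ norm in $q$ at most
$C(1+r)^{d+1}e^{-cry}$. Write $m_1\Psi=(m_1L_0^{-1})L_0\Psi$. By
\eqref{eq:determinant}, the factor $L_0^{-1}$ costs at most $Cy^{-d-2}$. Now
estimate in $L^1(\Omega)$, use \eqref{eq:L0}, and integrate over all
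$r_j\geq0$. The derivative $\bar\partial$ falls only on the Taylor polynomials
and the cutoff, where it produces a factor $O(y^N)$. Thus
\[
    |\bar\partial F_\omega(z)|\leq C\lambda^{n+1}y^{N-(n+1)(d+2)}.
\]
Take $N=(n+1)(d+2)$. Stokes' formula
$\int F_\omega\,dk=2i\iint\bar\partial F_\omega\,dk\,dy$ proves the first claim.
In the second, all time gaps change sign, and the same proof applies in the
lower half-plane.
\end{proof}

\section{Single scattering}
\label{sec:single}

This section proves an operator analogue of the Fourier condition (F) of
\cite{Bjo26b}. It is the only place where the martingale structure of
Theorem~\ref{thm:cpe} is used.

\subsection{Vertices and the golden rule}

Choose a real Schwartz function $\varrho$ whose Fourier multiplier equals one
for $|q|\leq2$ and vanishes for $|q|\geq3$. Enlarge $\Omega$ by an independent
uniform translate $\Lambda$ of $\bZ^d$, and put
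\[
    f^\flat:=\sum_{x\in\Lambda}f(x)\varrho(\,\cdot-x).
\]
This field is stationary, and it is bounded when $f$ is. Sampling on $\Lambda$
identifies the functions with spectrum in $[-\pi,\pi]^d$ with
$\ell^2(\Lambda)$. Under this identification, $Pf^\flat P$ is the compression of
multiplication by $(f(x))_{x\in\Lambda}$, and $\cT$ is the trace per site. Since
$k_+<1$, Poisson summation also gives $PfP=P(f*\varrho)^\flat P$. When computing
traces we may condition on $\Lambda$ and take $\Lambda=\bZ^d$.

Let $O:=\{p\in\operatorname{int}\Sigma:p\cdot e_1\neq0\}$. A \emph{vertex} is a
finite sum of operators $\phi f^\flat\psi$, where $f\in L^2(\Omega)$ is centered
and $\phi,\psi\in C_c^\infty(O)$ are separated. It is \emph{regular} if every
$f$ is a bounded real martingale difference.

\begin{lemma}[Golden rule]
\label{lem:golden}
For vertices $\Xi,\Xi'$, the limit
\[
    \langle\Xi,\Xi'\rangle_*:=\lim_{|I|/\lambda^2\to\infty}
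    |I|^{-1}\cT\bigl((W_I^\Xi)^*W_I^{\Xi'}\bigr)
\]
exists. Regular vertices are dense for the seminorm $\|\cdot\|_*$.
\end{lemma}

\begin{proof}
For single terms, the quantity under the limit is
\[
    2\pi\iint F(|p|-|p-q|)\,\overline{\phi(p)\psi(p-q)}\,\phi'(p)\psi'(p-q)
    \,\dbar p\,d\mu(q).
\]
Here $F$ is the Fej\'er kernel of width $\lambda^2/|I|$, and $\mu$ is the
cross-spectral measure of the two fields. By separation, the gradient of
$p\mapsto|p|-|p-q|$ is bounded away from zero on the support. The inner integral
is therefore bounded uniformly in $q$, and it converges to the same integral
with $\delta$ in place of $F$. This proves convergence, and also
$\|\phi f^\flat\psi\|_*\leq C_{\phi,\psi}\|f\|_{L^2(\Omega)}$. Translating $f$
by $y\in\bZ^d$ conjugates $f^\flat$ by $e^{iy\cdot D}$, which can be absorbed
into $\phi$ and $\psi$. Density now follows from Theorem~\ref{thm:cpe}.
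\end{proof}

Using fine partitions of unity, choose symmetric functions $0\leq m_n(p,p')\leq1$
with two properties. Each is a finite sum of products of separated functions in
$C_c^\infty(O)$. They are eventually equal to one on every compact subset of
$\{(p,p')\in O^2:\hat p\neq\hat p'\}$. Multiplying the Fourier kernel of
$\cJ^*\bQ\cJ$ by $m_n$ gives a self-adjoint vertex $\Xi_{(n)}$.

When $|p|=|p'|$, the Fourier kernel of $\cJ^*\bQ\cJ$ is that of $V$ divided by
$2|p|$. By the formula in the preceding proof, $\Xi_{(n)}$ converges to an
element $\Xi_\infty$ of the completion for $\|\cdot\|_*$, and
\begin{equation}
\label{eq:limit-vertex}
    \langle\Xi_\infty,b\,\Xi_\infty a\rangle_*=\int_\Sigma b\,\cK a\,\dbar p
\end{equation}
for smooth $a,b$.

\subsection{A free central limit theorem}

Fix a sequence $\lambda\downarrow0$ and a free ultrafilter on it. It suffices to
prove Theorem~\ref{thm:first-order} along every such ultrafilter. Let
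$\mathcal Q$ be the tracial ultraproduct of the finite algebra $P\cM P$. We keep
the notation $\cT$ for its trace and write $1$ for its unit $P$. A sequence that
is bounded in every $L^r$, $r<\infty$, defines an element of every
$L^r(\mathcal Q)$, and mixed moments pass to the limit. Let
$\cA:=L^\infty(\Sigma)\subset\mathcal Q$, and let $\cE$ be the trace-preserving
conditional expectation onto $\cA$. Thus \eqref{eq:coherent} reads
\begin{equation}
\label{eq:mean-v}
    \cE(v_I)=e^{-|I|w}.
\end{equation}

A family is \emph{semicircular over $\cA$} if every moment
$\cE(W_1a_1W_2\cdots a_{n-1}W_n)$ is the sum, over noncrossing pairings, of the
nested covariances $a\mapsto\cE(W_iaW_j)$. We use three standard properties of
such families \cite{Spe98,Shl99}.
\begin{enumerate}
\item Self-adjoint subfamilies with vanishing mutual covariances are free over
$\cA$.
\item A self-adjoint member satisfies $\|W\|\leq2\|\cE(W^2)\|^{1/2}$.
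\item The $L^2$ space of the generated algebra is the full Fock space. The
complement of $L^2(\cA)$ is spanned by the Wick products of the words
$a_nW_n\cdots a_1W_1a_0$, $n\geq1$. Such a product has squared norm
\begin{equation}
\label{eq:fock}
    \cT\Bigl(|a_n|^2\cK_n\bigl(\cdots|a_1|^2\cK_1(|a_0|^2)\cdots\bigr)\Bigr),
    \qquad \cK_j(a):=\cE(W_jaW_j^*).
\end{equation}
\end{enumerate}

\begin{theorem}[Free limit of single scattering]
\label{thm:free}
For a regular vertex $\Xi$ and $2\leq r<\infty$,
\begin{equation}
\label{eq:moments}
    \|W_I^\Xi\|_r\leq C_{\Xi,r}|I|^{1/2},
\end{equation}
uniformly in $\lambda$ and $I$. In $\mathcal Q$, the elements $W_I^\Xi$ with
$\Xi$ regular form a semicircular family over $\cA$. Their covariances vanish
for intervals with disjoint interiors. On each sphere $|p|=k$, the covariances
are integral operators with bounded kernels.
\end{theorem}

\begin{proof}
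We work on $\ell^2(\bZ^d)$. We allow a bounded, compactly supported time profile
$\theta$ in place of $\ind_I$, and write
\[
    W[f]:=\lambda^{-1}\int\theta(s)U_0(-s)\phi f\psi U_0(s)\,ds,
    \qquad G_x:=W[\ind_{\{x\}}].
\]

\emph{Step 1: moment bounds.} Let $Z_j:=\{x:x\cdot e_1=j\}$. The derivative of
$|p|$ in the direction $e_1$ is bounded away from zero on the support of $\phi$.
A change of variables and Plancherel's theorem give
\[
    \int_\bR\|\ind_{Z_j}\phi\,U_0(s)g\|^2\,ds\leq C\lambda^2\|g\|^2,
\]
and likewise for $\bar\phi,\psi,\bar\psi$. If $f$ is supported in
$Z\subset Z_j$, duality yields
\[
    \|W[f]g\|^2\leq C\|f\|_\infty^2\int|\theta(s)|^2\|\ind_Z\psi U_0(s)g\|^2\,ds.
\]
Consequently, for such $f$,
\begin{equation}
\label{eq:smoothing}
    \|W[f]\|\leq C\lambda\|\theta\|_\infty\|f\|_\infty,
\end{equation}
and
\begin{equation}
\label{eq:square-function}
    \sum_x(G_x^*G_x+G_xG_x^*)\leq C\|\theta\|_{L^2}^2,\qquad
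    \tr G_x^*G_x\leq C\|\theta\|_{L^2}^2.
\end{equation}

The inequality of Pisier and Xu \cite{PX97} states that, for $2\leq r<\infty$,
the $L^r$ norm of a sum of operator martingale differences $d_x$ is at most
$C_r$ times the larger of the $L^r$ norms of $(\sum d_x^*d_x)^{1/2}$ and
$(\sum d_xd_x^*)^{1/2}$. Apply it to $d_x=\xi(x)G_x$, where $\xi$ is a bounded
martingale difference and $x$ ranges over a finite cube $\Box$ in lexicographic
order. For even $r$, \eqref{eq:square-function} gives
\[
    \E\tr|W[\xi\ind_\Box]|^r\leq C\|\theta\|_{L^2}^r|\Box|.
\]
For fixed $\lambda$, the map $f\mapsto W[f]$ takes bounded pointwise convergence
to strong-$*$ convergence. Divide by $|\Box|$ and let the cube grow, to obtain
$\|W[\xi]\|_r\leq C\|\theta\|_{L^2}$. This proves \eqref{eq:moments}. It also
allows us to assume from now on that the profiles are smooth.

\emph{Step 2: replacement by independent variables.} Collect the finitely many
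martingale differences under consideration in a vector $\xi$. Let $\gamma(x)$
be bounded i.i.d.\ centered vectors, independent of $\xi$ and with the same
covariance matrix. Consider
\[
    F(\xi):=a_0e^{iW_1}a_1\cdots e^{iW_n}a_n,
\]
where the $W_j$ are self-adjoint sums of operators $W[\xi^l]$ and the $a_j$ are
bounded multipliers. We claim that $\cT(F(\xi))-\cT(F(\gamma))\to0$.

Let $h_j$ equal $\xi$ on $\{x\cdot e_1\leq j\}$ and $\gamma$ elsewhere. On
operators that are covariant along $Z_0$, use the trace per unit area
$\cT'(X):=\sum_j\E\langle\delta_{je_1},X\delta_{je_1}\rangle$. Telescoping in
$j$ and translating gives
\[
    \cT(F(\xi))-\cT(F(\gamma))=\cT'\bigl(F(h_0)-F(h_{-1})\bigr).
\]
The contribution of $Z_0$ to each $W_j$ has operator norm $O(\lambda)$ by
\eqref{eq:smoothing}. Its $L^1(\cT')$ norm is $O(\lambda^{-1})$, since
$\cT'(\ind_{Z_0})=1$. Expand $F(h_0)$ and $F(h_{-1})$ to second order in this
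contribution by Duhamel's formula. The remainders are $O(\lambda)$ in
$L^1(\cT')$.

The coefficients in these expansions involve only $\xi$ on
$\{x\cdot e_1<0\}$ and $\gamma$ on $\{x\cdot e_1>0\}$. The martingale property
therefore removes the linear terms, and also the quadratic terms involving two
different sites of $Z_0$. The remaining difference is a finite sum of averages
of terms
\[
    \E\bigl[c\,\tr(YG_0Y'G_0')\bigr],\qquad
    c:=\xi^l(0)\xi^{l'}(0)-\E\bigl[\xi^l(0)\xi^{l'}(0)\bigr].
\]
Here $Y,Y'$ are products of multipliers and unitary exponentials, with the field
on $Z_0$ removed. The trace is bounded by a constant, by
\eqref{eq:square-function}.

Now also remove the field on $Z_{-1},\dots,Z_{-N}$. By \eqref{eq:smoothing},
this changes the trace by $O(N\lambda)$. The new trace is measurable with respect
to $\cF_{-Ne_1}\vee\sigma(\gamma)$. The term is thus at most
\[
    CN\lambda+C\,\E\bigl|\E[c\mid\cF_{-Ne_1}]\bigr|.
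\]
Let $\lambda\downarrow0$ and then $N\to\infty$. Triviality of $\bigcap_x\cF_x$
proves the claim.

Replace $W_j$ by $t_jW_j$. By Step~1, the derivatives in the $t_j$ of any fixed
order are uniformly bounded. Hence the mixed moments for $\xi$ and for $\gamma$
have the same limits.

\emph{Step 3: independent variables.} By Step~1 we may take all inserted
multipliers smooth and absorb them into the vertices. Put
$\tilde\theta(E):=\int\theta(s)e^{isE}ds$. The cumulant expansion expresses
$\cT(W_1\cdots W_n)$ as a sum over partitions $\pi$ of $\{1,\dots,n\}$ without
singletons. The term of $\pi$ is a product of cumulants of $\gamma(0)$ times
\[
    \int\prod_{j=1}^n\lambda^{-1}
    \tilde\theta_j\Bigl(\frac{|p_{j-1}|-|p_j|}{\lambda^2}\Bigr)
    \phi_j(p_{j-1})\psi_j(p_j).
\]
The momenta lie on the torus, and the transfers $p_{j-1}-p_j$ sum to zero over
each block. The integration variables are $p_0$ and those $p_j$ for which $j$ is
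not last in its block. Every other $p_j$ is determined by earlier ones.

For each integration variable with $j\geq1$, write
$p_j=(|p_{j-1}|-\lambda^2E_j)\omega_j$ with $|\omega_j|=1$. This produces an
overall factor $\lambda^{n-2|\pi|}$. The remaining integrand is dominated by
$C\prod|\tilde\theta_j(E_j)|$, with the product over these $j$. Hence only
pairings survive. For a pairing, the constraints hold in $\bR^d$ because
$k_+<1$.

Read a pairing from left to right. As long as each closing index is paired with
the most recent open index, the current momentum is that of the most recent open
index, or $p_0$ if none is open. If the pairing crosses, there is a first
closing index $j$ whose partner $i$ precedes the most recent open index $l$.
Then
\[
    p_{j-1}=p_l,\qquad p_j=p_l+(p_{i-1}-p_i).
\]
The vector $p_{i-1}-p_i$ does not depend on $\omega_l$, and it stays away from
zero by separation. Since $d\geq2$, the difference $|p_j|-|p_{j-1}|$ has a
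nonzero limit for almost every $\omega_l$. The factor $\tilde\theta_j$ tends to
zero, and dominated convergence removes this pairing.

In a noncrossing pairing, each pair $i<j$ has $p_{j-1}=p_i$ and $p_j=p_{i-1}$.
It contributes an integral over $\omega_i$ and the factor
\[
    \int\tilde\theta_i(E)\tilde\theta_j(-E)\,dE=2\pi\int\theta_i\theta_j.
\]
These are the moments of a semicircular family with covariances of the stated
form.
\end{proof}

Let $\cN\subset\mathcal Q$ be the von Neumann algebra generated by $\cA$ and
this family. Choose self-adjoint regular vertices converging to $\Xi_\infty$.
By Lemma~\ref{lem:golden}, the corresponding elements $W_I^\Xi$ converge in
$L^2(\mathcal Q)$. Denote the limit by $B_I$.

Translations are continuous in $L^2(\dbar p)$, so $X\mapsto P\alpha(X)P$ induces
a trace-preserving automorphism of $\mathcal Q$ fixing $\cA$. We still call it
$\alpha$. Put $\beta_s:=e^{-is\zeta\cdot\hat p}\in\cA$.

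\begin{corollary}[The limiting noise]
\label{cor:noise}
The elements $B_I\in\cN$ have the following properties.
\begin{enumerate}
\item[(a)] For intervals with disjoint interiors, they are semicircular and free
over $\cA$. Moreover, $\cE(B_IaB_I)=|I|\cK a$ and $\|B_I\|\leq C|I|^{1/2}$.
\item[(b)] Let $Y=a_nB_{I_n}\cdots a_1B_{I_1}a_0$, with $n\geq1$, $a_j\in\cA$
and $I_1\leq\dots\leq I_n$. Then $\cE(Yv_I)=0$ if $I\leq I_1$, and
$\cE(v_IY)=0$ if $I_n\leq I$.
\item[(c)] If $\chi'\in\mathcal Q$ commutes with $\cA$, then
$\cT(\chi'X)=\cT(\chi'\cE X)$ for every $X\in\cN$.
\item[(d)] If $I=[s,s+h]$, then
$\|\alpha(B_I)-\beta_s^*B_I\beta_s\|_2\leq Ch^{3/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The covariance follows from \eqref{eq:limit-vertex}. For the approximants
$W$, the functions $|I|^{-1}\cE(W^2)$ converge to $\sigma$ in $L^1$. Let $G$ be
the set where this function is at most $\|\sigma\|_{L^\infty(\Sigma)}+1$. The
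elements $\ind_GW\ind_G$ are semicircular, have norm at most $C|I|^{1/2}$, and
converge to $B_I$ in $L^2$. All mixed moments therefore converge.

(b) Replacing one factor at a time, we may assume that the $B_{I_j}$ are regular
operators $W_{I_j}$. Since the intervals have disjoint interiors, $Y$ is a Wick
product. Its squared norm \eqref{eq:fock} is an integral over momenta
$p_0,\dots,p_n$ of a common length, with bounded density in their directions.

Partition the directions into finitely many cells of diameter at most
$\epsilon$. Restrict $a_n$ to one cell, restrict all other $a_j$ to directions
at distance greater than $\epsilon$ from that cell, and sum over the cells. This
discards only a region where some $\hat p_j$, $j<n$, is within $2\epsilon$ of
$\hat p_n$. The sum therefore tends to $Y$ in $L^2$ as $\epsilon\downarrow0$.
Approximate the restricted multipliers by smooth separated ones.
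Lemma~\ref{lem:causality} gives $\cT(Yv_I)=0$. Since $a_n$ is arbitrary,
$\cE(Yv_I)=0$. For the second assertion, apply the second part of that lemma to
$Y^*v_I^*$.

(c) Let $\ind_m$ be the indicators of the same cells. We have
$\cT(\chi'X)=\cT(\chi'\sum_m\ind_mX\ind_m)$. The map
$X\mapsto\sum_m\ind_mX\ind_m$ is an $L^2$ contraction fixing $\cA$. By
\eqref{eq:fock}, it tends to zero on every Wick product as
$\epsilon\downarrow0$. Hence it converges strongly to $\cE$ on $L^2(\cN)$.

(d) Consider the Fourier kernel of $\beta_s\alpha(W_I^\Xi)\beta_s^*-W_I^\Xi$. Up
to errors vanishing in $L^2$, it is that of $W_I^\Xi$ with $\ind_I(t)$ replaced
by
\[
    \ind_I(t)\bigl(e^{i(t-s)\zeta\cdot(\hat p-\hat p')}-1\bigr).
\]
The computation in Lemma~\ref{lem:golden}, with Plancherel's theorem for this
profile, bounds the limiting norm by $2|\zeta|h^{3/2}\|\Xi\|_*$. Let
$\Xi\to\Xi_\infty$.
\end{proof}

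\section{Multiple scattering}
\label{sec:multiple}

\subsection{The Born approximation at short kinetic times}

In $\mathcal Q$, the element $v_I$ is a contraction. Put
$\delta_I:=\cT(1-v_I^*v_I)$, the mass that leaves the shell.

\begin{proposition}[Born approximation]
\label{prop:born}
In $\mathcal Q$, uniformly in the position of $I$,
\[
    \|v_I-1+iB_I\|_2^2+\delta_I=o(|I|)\qquad(|I|\downarrow0).
\]
\end{proposition}

\begin{proof}
Conjugation by $U_0$ shows that the left side depends only on $|I|$. Fix a
self-adjoint regular vertex $\Xi$ and write $W_I:=W_I^\Xi$. We first work at
positive $\lambda$, and put $F(I):=\cT(v_IW_I)$.

Split $I$ into halves $I_1\leq I_2$, and abbreviate the subscripts to $1,2$.
Separation gives $\cT(W_I)=0$. Hence
\[
    F(I)-F(I_1)-F(I_2)
    =\cT\bigl(P\cJ^*(u_2-1)(u_1-1)\cJ P\,W_I\bigr)+\cT(v_1W_2)+\cT(v_2W_1).
\]
The last two terms are $O(\lambda^2)$ by Lemma~\ref{lem:causality} with $n=1$.
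By \eqref{eq:apriori} and interpolation with the operator norm, both
$P\cJ^*(u_2-1)$ and $(u_1-1)\cJ P$ have $L^{8/3}$ norm at most $C|I|^{3/8}$.
H\"older's inequality and \eqref{eq:moments} with $r=4$ give
\begin{equation}
\label{eq:sewing}
    |F(I)-F(I_1)-F(I_2)|\leq C_\Xi\bigl(|I|^{5/4}+\lambda^2\bigr).
\end{equation}

Fix $\ell\geq1$, and bisect $I$ until the pieces $J$ have length between
$\ell\lambda^2$ and $2\ell\lambda^2$. Summing \eqref{eq:sewing} gives
\[
    \Bigl|F(I)-\sum_JF(J)\Bigr|\leq C_\Xi\bigl(|I|^{5/4}+|I|/\ell\bigr).
\]
On each $J$, apply Duhamel's formula twice. The second-order remainder in $v_J$
has $L^1$ norm at most $C\ell^2\lambda^2$, because
$\|\bQ^\lambda\cJ P\|_2\leq C$. Also $\|W_J\|\leq C_\Xi\ell\lambda$. In the
first-order term we may replace $Q^\lambda$ by $Q$, at a cost $o(\lambda^2)$ in
$F(J)$. If $m_n=1$ on the support of the kernel of $\Xi$, we obtain
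\[
    F(J)=-i\,\cT\bigl(W_J^{\Xi_{(n)}}W_J\bigr)+o(\lambda^2).
\]
Let $\lambda\downarrow0$ and then $\ell\to\infty$. By Lemma~\ref{lem:golden}, in
$\mathcal Q$,
\[
    \cT\bigl((v_I-1)W_I\bigr)
    =-i|I|\langle\Xi,\Xi_\infty\rangle_*+O_\Xi(|I|^{5/4}).
\]

We have $\|v_I-1\|_2\leq C|I|^{1/2}$ and
$\|B_I-W_I\|_2=|I|^{1/2}\|\Xi_\infty-\Xi\|_*$. Letting first $|I|\downarrow0$
and then $\Xi\to\Xi_\infty$ gives
\[
    \cT\bigl((v_I-1)B_I\bigr)=-i|I|\cT(\sigma)+o(|I|).
\]
Finally,
\[
    \|v_I-1+iB_I\|_2^2+\delta_I
    =2\re\cT(1-v_I)+2\im\cT\bigl((v_I-1)B_I\bigr)+\|B_I\|_2^2.
\]
By \eqref{eq:sharp} and \eqref{eq:mean-v}, the three terms are respectively
$1$, $-2$ and $1$ times $|I|\cT(\sigma)$, up to $o(|I|)$.
\end{proof}

\subsection{From short times to all times}

An error $o(h^{1/2})$ on each interval of length $h$ cannot be summed by the
triangle inequality. We show that the \emph{squared} errors are almost additive.

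Fix $\tau>0$ and $h=2^{-N}\tau$. For a dyadic subinterval $J$ of $[0,\tau]$ of
length $h$, put
\[
    \hat v_J:=e^{-iB_J}e^{-ih\kappa},\qquad
    c_J:=\bigl(e^{-h\sigma/2}-iB_J\bigr)e^{-ih\kappa}.
\]
For longer dyadic intervals $I$, define $\hat v_I$ and $c_I$ as the products of
these factors, with later times on the left. The element $\hat v_I$ is unitary.
The element $c_I$ is $e^{-|I|w}$ plus a sum of products of the kind in
Corollary~\ref{cor:noise}(b). Constants below may depend on $\tau$, but not on
$h$.

\begin{lemma}[The comparison products]
\label{lem:products}
For small $h$ and every dyadic $I$ with $h\leq|I|\leq\tau$,
\[
    \|\hat v_I-c_I\|_2^2\leq Ch|I|,\qquad
    \|\hat v_I-\cE\hat v_I\|\leq C|I|^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $x,y\in\{\hat v,c\}$. Odd moments of $B_J$ vanish, so
Corollary~\ref{cor:noise}(a) gives
\begin{equation}
\label{eq:one-step}
    \Phi_{xy}(a):=\cE(x_Jay_J^*)=a+h\cL a+O(h^2\|a\|)
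\end{equation}
in the norm of $\cA$. Freeness gives $\cE(x_Iay_I^*)=\Phi_{xy}^{|I|/h}(a)$. For
small $h$, the map $1+h\cL$ is a contraction of $\cA$ fixing $1$. Therefore
$\cT(x_Iy_I^*)=\cT(1)+O(h|I|)$ in all four cases, which proves the first bound.

For the second, recall that centered elements $x_j$ that are free over $\cA$
satisfy
\begin{equation}
\label{eq:free-sum}
    \Bigl\|\sum_jx_j\Bigr\|\leq2\Bigl(\sum_j\|x_j\|^2\Bigr)^{1/2}.
\end{equation}
Indeed, let $q_j$ project onto the reduced words beginning in the $j$th algebra.
These projections are mutually orthogonal, and $x_j=q_jx_j+(1-q_j)x_jq_j$.

Write $X^\circ:=X-\cE X$, and let $n(t)$ be the maximum of $\|\hat v_I^\circ\|$
over dyadic intervals of length $t$. For the halves of $I$,
\[
    \hat v_I^\circ=\hat v_2^\circ\,\cE\hat v_1+(\cE\hat v_2)\,\hat v_1^\circ
    +\hat v_2^\circ\hat v_1^\circ.
\]
Iterate this in the first two terms down to length $h$. The terms belonging to
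one generation are centered and free, and their coefficients in $\cA$ are
contractions. By \eqref{eq:free-sum} and $n(h)\leq Ch^{1/2}$,
\[
    n(t)\leq C_0t^{1/2}
    +2\sum_{j\geq0,\ 2^{-j}t>h}2^{j/2}\,n(2^{-j-1}t)^2.
\]
Induction gives $n(t)\leq2C_0t^{1/2}$ whenever $16C_0t^{1/2}\leq1$. For larger
$t$, use $n(t)\leq2$.
\end{proof}

\begin{theorem}[Identification of the propagator]
\label{thm:identification}
As $h\downarrow0$, the unitaries $\hat v_{[0,\tau]}$ converge to $v_{[0,\tau]}$
in $L^2(\mathcal Q)$.
\end{theorem}

\begin{proof}
Put $\varepsilon_I:=v_I-\hat v_I$ and
\[
    \Theta_I:=2\re\cT(1-v_I\hat v_I^*)=\|\varepsilon_I\|_2^2+\delta_I.
\]
Let $x(t)$ be the maximum of $(\Theta_I/t)^{1/2}$ over dyadic intervals of
length $t$. Applying $\cE$ in Proposition~\ref{prop:born} gives
$\|e^{-hw}-1\|_2=o(h^{1/2})$, and hence $\|e^{-ih\kappa}-1\|_2=o(h^{1/2})$. The
same proposition now shows that
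\begin{equation}
\label{eq:start}
    x(h)\longrightarrow0\qquad(h\downarrow0).
\end{equation}

Let $I$ have halves $I_1\leq I_2$ of length $t\geq h$, and set
\[
    R:=v_I-\hat v_2v_1-v_2\hat v_1+\hat v_2\hat v_1
      =\varepsilon_2\varepsilon_1+(v_I-v_2v_1).
\]
Unitarity of $\hat v_1,\hat v_2$ and cyclicity of the trace give the identity
\begin{equation}
\label{eq:doubling}
    \Theta_I=\Theta_1+\Theta_2-2\re\cT(R\hat v_I^*).
\end{equation}
The element $v_I-v_2v_1$ is represented by $P\cJ^*u_2(1-\cJ P\cJ^*)u_1\cJ P$.
Its $L^1$ norm is therefore at most $(\delta_1\delta_2)^{1/2}$, and
\[
    \|R\|_1\leq(\Theta_1\Theta_2)^{1/2}\leq t\,x(t)^2.
\]

Let $R'$ be defined like $R$, with $c$ in place of $\hat v$. By
\eqref{eq:mean-v} and Corollary~\ref{cor:noise}(a),(b), each of $v_I$, $c_2v_1$,
$v_2c_1$ and $c_2c_1$ has conditional expectation $e^{-|I|w}$. Hence
$\cE R'=0$. With $r_j:=c_j-\hat v_j$, we have
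$R-R'=r_2\varepsilon_1+\varepsilon_2r_1-r_2r_1$. Lemma~\ref{lem:products} gives
\[
    \|\cE R\|_1\leq Ct\bigl(h^{1/2}x(t)+h\bigr).
\]

Now use
\[
    |\cT(R\hat v_I^*)|\leq\|R\|_1\|\hat v_I-\cE\hat v_I\|+\|\cE R\|_1
\]
in \eqref{eq:doubling}. By Lemma~\ref{lem:products},
\[
    x(2t)^2\leq(1+Ct^{1/2})x(t)^2+Ch^{1/2}x(t)+Ch,
\]
so that $x(2t)\leq(1+Ct^{1/2})x(t)+Ch^{1/2}$. The sum of $t^{1/2}$ over dyadic
$t\leq\tau$ is bounded. Therefore
\[
    x(\tau)\leq C\bigl(x(h)+Nh^{1/2}\bigr),
\]
which tends to zero by \eqref{eq:start}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first-order}]
The case $\tau=0$ is immediate. Let $\tau>0$ and write $v:=v_{[0,\tau]}$. The
sequence $U_0(-\tau)P\chi PU_0(\tau)$ defines an element $\chi'\in\mathcal Q$.
It commutes with $\cA$ because $\|\nabla\chi\|_\infty\to0$, and
$\cE\chi'=\chi_0$. Since $U_0(-\tau)\alpha(U_0(\tau))\to\beta_\tau$ uniformly on
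$\Sigma$, the limit we seek is
\[
    \cT\bigl(\chi'b\,\beta_\tau\,\alpha(v)\,a\,v^*\bigr).
\]

By Theorem~\ref{thm:identification}, we may replace $v$ by $\hat v_{[0,\tau]}$
and let $h\downarrow0$. By Corollary~\ref{cor:noise}(d), replacing each factor
$\alpha(\hat v_{[s,s+h]})$ by $\beta_s^*\hat v_{[s,s+h]}\beta_s$ costs
$O(h^{1/2})$ in total. This turns $\beta_\tau\alpha(\hat v_{[0,\tau]})$ into the
ordered product of the elements $\beta_h\hat v_J$. By
Corollary~\ref{cor:noise}(c) and freeness, the trace becomes
\[
    \chi_0\int b\,(\beta_h\Phi_{\hat v\hat v})^{\tau/h}a\;\dbar p.
\]
By \eqref{eq:one-step}, $\beta_h\Phi_{\hat v\hat v}=1+h\cL_\zeta+O(h^2)$ as an
operator on $\cA$. Its power therefore converges to $e^{\tau\cL_\zeta}$.
\end{proof}

\section{The Schr\"odinger equation}
\label{sec:schrodinger}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: smooth coefficients.} From now on, let $Q^\lambda$ be the
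convolution of $Q$ with a smooth, compactly supported probability density.
Choose its support to shrink so fast that
$\E|\operatorname{div}Q^\lambda-V|\leq\lambda^2$. This field may be unbounded.
The operator $\bD$ is nevertheless essentially self-adjoint on $C_c^\infty$,
because it has smooth coefficients and unit propagation speed \cite{Che73}.

For fixed $\lambda$, the groups obtained by truncating $Q^\lambda$ at level $M$
therefore converge strongly, almost surely, as $M\to\infty$. Their compressions
by $\cJ P$ converge in $L^2(\cT)$. Choosing $M=M(\lambda)$ large enough shows
that Theorem~\ref{thm:first-order} holds for the untruncated $Q^\lambda$.

\emph{Step 2: from $\bD$ to $H'$.} On $L^2(\cT)$, right multiplication by $\bD$
and left multiplication by $\alpha(\bD)$ are commuting self-adjoint operators.
Denote their spectral variables by $E$ and $E+\lambda^2\nu$. Put
$X:=\cJ a\cJ^*$ and $Y:=\cJ\chi b\cJ^*$. The spectral theorem gives complex
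measures $\mu_\lambda$ of uniformly bounded variation with
\[
    \int e^{-i\tau\nu+isE}\,d\mu_\lambda(\nu,E)
    =\cT\bigl(Y\alpha(U(\tau))Xe^{is\bD}U(\tau)^*\bigr).
\]
For fixed $s$, Duhamel's formula gives
$\|Xe^{is\bD}-\cJ e^{is|p|}a\cJ^*\|_2=O(\lambda)$. By
Theorem~\ref{thm:first-order}, for $\tau\geq0$ the integral tends to
$\chi_0\int b\,e^{\tau\cL_\zeta}(e^{is|p|}a)\,\dbar p$.

For $\chi=1$ and $b=\bar a$, the measures are positive, so they are tight by
L\'evy's continuity theorem. The Cauchy--Schwarz inequality gives tightness in
general. Every weak limit $\mu$ is supported on $k_-\leq E\leq k_+$ and satisfies
\[
    \int e^{-i\tau\nu}F(E)\,d\mu
    =\chi_0\int b\,e^{\tau\cL_\zeta}\bigl(F(|p|)a\bigr)\,\dbar p
\]
for all $\tau\geq0$ and bounded Borel $F$. The group $e^{-i\tau\bD^2/\lambda^2}$
corresponds to the integrand $e^{-i\tau(2E\nu+\lambda^2\nu^2)}$. Approximate
$2\tau E$ by step functions of $E$, and recall that $\cL_\zeta$ commutes with
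$|p|$. We obtain
\begin{equation}
\label{eq:fourier-boltzmann}
    \cC\bigl(\cJ^*e^{-i\tau\bD^2/\lambda^2}\cJ\bigr)\longrightarrow
    \chi_0\int b\,e^{2\tau|p|\cL_\zeta}a\;\dbar p.
\end{equation}

Let $\cJ_-$ have symbol $2^{-1/2}(1,-\hat p)$, and put
$G:=e^{-i\tau\bD^2/\lambda^2}$. The inclusion of the scalar component is
$2^{-1/2}(\cJ+\cJ_-)$. Since $G$ is block diagonal, $\cJ_-^*G\cJ_-=\cJ^*G\cJ$.
Since $G$ commutes with $\bD$, the operator $Z:=P\cJ_-^*G\cJ P$ satisfies
\[
    2k_-\|Z\|_2\leq\bigl\||D|Z+Z|D|\bigr\|_2\leq C\lambda.
\]
The same holds for the other cross term. By \eqref{eq:square} and
\eqref{eq:C-continuity}, $\cC(e^{-i\tau H'/\lambda^2})$ also has the limit
\eqref{eq:fourier-boltzmann}.

\emph{Step 3: from $H'$ to $H$.} We have $H'-H=\lambda^2R^\lambda$, where
$R^\lambda\to|Q|^2$ in $L^1(\Omega)$. The potentials of $H$ and $H'$ are
uniformly bounded below and tend to zero in $L^1(\Omega)$. By the Feynman--Kac
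formula, the kernels of $e^{-H}$ and $e^{-H'}$ are at most a constant times the
free heat kernel, and both operators converge to $e^{\Delta}$ in $L^2(\cT)$.

Let $\Pi,\Pi'$ be the spectral projections of $H,H'$ on $[k_-^2,k_+^2]$. The
free density of states has no atoms, so polynomial approximation shows that, for
fixed $s$,
\begin{equation}
\label{eq:projections}
    \|e^{-isH}\Pi-e^{is\Delta}P\|_2+\|e^{-isH'}\Pi'-e^{is\Delta}P\|_2
    \longrightarrow0.
\end{equation}
The heat-kernel bound also gives, for every integrable field $f$,
\begin{equation}
\label{eq:L1-bound}
    \|\Pi f\Pi'\|_1\leq\bigl\|\Pi|f|^{1/2}\bigr\|_2\bigl\||f|^{1/2}\Pi'\bigr\|_2
    \leq C\,\E|f|.
\end{equation}

Put $c:=\E|Q|^2$, $H'':=H'-c\lambda^2$ and
$Z(t):=e^{-itH}\Pi\Pi'e^{itH''}$. In the sense of forms,
\[
    Z'(t)=i\lambda^2e^{-itH}\Pi(R^\lambda-c)\Pi'e^{itH''}.
\]
Choose a bounded centered field $f$ within $\epsilon$ of $|Q|^2-c$ in
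$L^1(\Omega)$. By \eqref{eq:L1-bound}, replacing $R^\lambda-c$ by $f$ changes
$\int_0^{\tau/\lambda^2}Z'$ by at most $C\tau\epsilon+o(1)$ in $L^1(\cT)$.

Split the remaining integral into intervals of fixed length $\ell$. By
\eqref{eq:projections}, and because $\cT(\Pi)$ is bounded, the upper limit of
its $L^1$ norm is at most
\[
    C\tau\Bigl\|\frac1\ell\int_0^\ell e^{is\Delta}PfPe^{-is\Delta}\,ds\Bigr\|_2.
\]
This tends to zero as $\ell\to\infty$. Indeed, the spectral measure of $f$ has
no atom at zero, and $|p+q|\neq|p|$ for almost every $p$ when $q\neq0$.

Thus $Z(\tau/\lambda^2)-Z(0)$ tends to zero in $L^1$. It is bounded in norm, so
it also tends to zero in $L^2$. Since $\Pi\Pi'\to P$ in $L^2$,
\[
    \bigl\|P\bigl(e^{-i\tau H/\lambda^2}
    -e^{ic\tau}e^{-i\tau H'/\lambda^2}\bigr)P\bigr\|_2\longrightarrow0.
\]
The phase cancels in $\cC$. Hence $\cC(e^{-i\tau H/\lambda^2})$ has the limit
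\eqref{eq:fourier-boltzmann}.

\emph{Step 4: Wigner functions.} The maps $f_0\mapsto f_\tau^\lambda$ and
$f_0\mapsto f_\tau$ are $L^2$ contractions. We may therefore take
$f_0=F(X)a(p)$ and $g=G(X)b(p)$, with Schwartz functions $F,G$ and with $a,b$
smooth and supported inside a shell. Put $\mathcal U:=e^{-i\tau H/\lambda^2}$.
Changing the quantization of these symbols costs $o(1)$ in $L^2$. Up to a
deterministically bounded $o(1)$, the integral
$\int gf_\tau^\lambda\,dX\,\dbar p$ therefore equals
\[
    Y_\lambda:=\lambda^{2d}\tr\bigl(G(\lambda^2x)\,b\,\mathcal U\,
    F(\lambda^2x)\,a\,\mathcal U^*\bigr).
\]

Write $F(X)=\int\check F(\zeta)e^{i\zeta\cdot X}d\zeta$. Let $Z_\lambda$ be any
random variables with $|Z_\lambda|\leq1$. By covariance,
\[
    \E[Z_\lambda Y_\lambda]
    =\int\check F(\zeta)\,
    \cT\bigl(\chi_\zeta\,\alpha(b)\,\alpha(\mathcal U)\,a\,\mathcal U^*\bigr)\,d\zeta,
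\]
where $\alpha$ is formed with $\zeta$, and
\[
    \chi_\zeta:=\int G(X)e^{i\zeta\cdot X}\,Z_\lambda\circ T_{-X/\lambda^2}\,dX.
\]
These fields are uniformly bounded, and their gradients are $O(\lambda^2)$ for
fixed $\zeta$. Their means are $\E Z_\lambda\int Ge^{i\zeta\cdot X}dX$. Also
$\alpha(b)\to b$ in $L^2$.

The operator $2|p|\cL_\zeta$ generates \eqref{eq:boltzmann} on functions of the
form $e^{i\zeta\cdot X}a(p)$. Put $Y_\infty:=\int gf_\tau\,dX\,\dbar p$. Along
any subsequence on which $\E Z_\lambda$ converges, Step~3 and dominated
convergence in $\zeta$ give
\[
    \E\bigl[Z_\lambda(Y_\lambda-Y_\infty)\bigr]\longrightarrow0.
\]
Choose $Z_\lambda$ so that $Z_\lambda(Y_\lambda-Y_\infty)=|Y_\lambda-Y_\infty|$.
Then $\E|Y_\lambda-Y_\infty|\to0$, which proves the theorem.
\end{proof}

\section{Conclusion}

For a CPE medium satisfying (S), the spectral density determines the whole
kinetic limit. Averaging over the wave vector makes the dispersion relation
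available, and entropy is needed only to identify single scattering. Causality
and unitarity then determine the propagator. Planar media of infinite Coulomb
energy, unbounded scattering rates, and times beyond $\lambda^{-2}$ remain open
under the CPE assumption.

\end{document}
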